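\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AP}{\mathsf{AP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rep}{\mathsf{rep}}

\title{A Short Convergence Proof for Inferring\\
Probabilistic Reward Machines from Bounded Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic reward machines (PRMs) describe rewards that are random and depend on history.
Dohmen et al.\ proposed an $L^\star$-style learner for them and stated that it converges almost surely to a $k$-state target when episodes have length at least $k^2+1$.
We show that this statement is false as printed, and we give a short, self-contained proof of a corrected version.
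With three local amendments, the learner converges to every reward-deterministic target.
If its hypothesis is instead a smallest machine that fits the data, it converges to every target.
In both cases, episodes of length $2k-1$ suffice when all label sequences are attainable.
Otherwise the length must depend on the environment, whatever learner is used.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can cope with history-dependent rewards once the relevant history is summarized by a finite automaton.
Dohmen, Topper, Atia, Beckus, Trivedi and Velasquez~\cite{Dohmen} extended this idea to random rewards.
They defined probabilistic reward machines and gave a learner that combines $L^\star$~\cite{Angluin} with an RL-driven teacher.
Their main result \cite[Theorem~2]{Dohmen} concerns an environment $M$ whose reward is encoded by a $k$-state PRM $H$.
For episodes of length at least $k^2+1$, it asserts that the hypotheses $H_n$ almost surely satisfy
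(1)~$H_n\to H$ if $M$ can produce every label sequence, and
(2)~$M\times H_n\to M\times H$ otherwise.
The justification is an appeal to the analysis of a related learner by Tappler et al.~\cite{Tappler}.

This statement cannot be proved exactly as printed.
Part~(1) fails for the published learner on a deterministic two-state target, and part~(2) fails for every learner (Section~\ref{sec:examples}).
So the learner must change, and so must the episode length in part~(2).
We prove two corrected versions.
Theorem~\ref{thm:table} keeps the $L^\star$ learner, with three local amendments, and covers reward-deterministic targets.
Up to equivalence, these are the only machines to which its hypotheses could converge.
Theorem~\ref{thm:fit} replaces only the construction of the hypothesis and recovers part~(1) for all PRMs.
Both improve $k^2+1$ to $2k-1$ in part~(1).
In part~(2), both give an episode length that is tight up to a factor of two.

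The proof is short because bounded episodes leave the observation table only finitely many rows and columns to acquire.
The table therefore stops growing, and we need only inspect its final form.
We do not analyze an exact learner, construct a canonical machine, show that counterexamples create new states, or reduce RL exploration to uniform testing.
The only results used without proof are Hoeffding's inequality and the Borel--Cantelli lemmas.

\subsection*{Related Work}

The closest earlier proof is that of Tappler et al.~\cite{Tappler} for deterministic labelled Markov decision processes.
It first establishes correctness and termination of a learner with exact queries.
It then shows that sampling eventually reproduces those queries, using uniformly random tests of unbounded length.
Shijubo et al.~\cite{Shijubo} build on the same analysis.
For deterministic reward machines, Xu et al.~\cite{Xu} prove convergence of a learner that outputs a smallest consistent machine.
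Their episode length depends on the environment, as does the recent bound of Corazza et al.~\cite{Corazza}.

The ingredients of our argument are known.
Combining Hoeffding tests with Borel--Cantelli goes back at least to Carrasco and Oncina~\cite{Carrasco}.
Shortest representatives and the restricted transitivity~\eqref{eq:trans} come from the theory of cover automata~\cite{Campeanu,Champarnaud}, which Ipate~\cite{Ipate} combined with $L^\star$.
The induction over rows follows Angluin~\cite{Angluin}, and Lemma~\ref{lem:paz} is classical~\cite{Paz}.
The hypothesis in Theorem~\ref{thm:fit} is a statistical form of the one in~\cite{Xu}, and is close to the method of Denis and Esposito~\cite{Denis} for probabilistic automata.

\section{Reward Machines and Their Traces}

We use the models of~\cite{Dohmen}.
Let $\Sigma=2^{\AP}$ be the finite set of labels and $\Gamma\ni 0$ a finite set of rewards.
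A \emph{trace} is a word $w\in(\Sigma\Gamma)^*$, and a \emph{cell} is a trace followed by one label.
The length $|\cdot|$ of either is its number of labels.

\begin{definition}[TMDP]
A \emph{transition-Markov decision process} $M$ has $m$ states, an initial state $x_0$, finitely many actions, transition probabilities $P(x,a,x')$, and transition labels $L(x,a,x')\in\Sigma$.
After the labels $\ell_1\cdots\ell_i$, it pays a reward drawn afresh from a distribution $R(\ell_1\cdots\ell_i)$.
\end{definition}

A label sequence is \emph{attainable} if it labels a positive-probability trajectory from $x_0$.
A trace is attainable if its label sequence is.
Let $d$ be the number of states of the smallest partial deterministic automaton $D$ accepting the attainable sequences.
Then $d=1$ if every sequence is attainable, and $d\le m$ if a state and a label determine the next state.
In general $d<2^m$, by the subset construction.

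\begin{definition}[PRM]
A \emph{probabilistic reward machine} $G$ has finitely many states, one of them initial.
On label $\ell$ it moves from $y$ to $y'$ with probability $\tau(y,\ell,y')$ and pays $\varrho(y,\ell,y')\in\Gamma$.
It is \emph{reward-deterministic} if $y$, $\ell$ and the reward paid determine $y'$.
We write $\PP_G(w)$ for the probability that $G$ pays the rewards of $w$ on the labels of $w$.
The machine \emph{encodes} $R$ if
$\PP_G(\ell_1\gamma_1\cdots\ell_j\gamma_j)=\prod_{i\le j}R(\ell_1\cdots\ell_i)(\gamma_i)$
for every trace.
\end{definition}

The product $M\times G$ feeds the labels of $M$ to $G$ and takes its rewards from $G$.
Under actions $a_1\cdots a_j$, it visits the environment states $x_1\cdots x_j$ and produces a trace $w$ with the corresponding labels with probability
\begin{equation}\label{eq:product}
\PP_G(w)\prod_{i\le j}P(x_{i-1},a_i,x_i).
\end{equation}

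As in~\cite{Dohmen}, convergence is up to equivalence of machines.
Thus $H_n\to H$ means that $\PP_{H_n}(w)\to\PP_H(w)$ for every trace, of any length.
Likewise $M\times H_n\to M\times H$ means that the probabilities~\eqref{eq:product} converge to those for $H$, or equivalently that $\PP_{H_n}(w)\to\PP_H(w)$ for every attainable trace.
The two notions coincide when every label sequence is attainable.

From now on, $H$ is a $k$-state PRM encoding $R$.
Put $q(w)=\PP_H(w)$ if $w$ is attainable and $q(w)=0$ otherwise, and call $w$ \emph{observable} if $q(w)>0$.
Define
\[
F(w\ell)(\gamma)=
\begin{cases}
q(w\ell\gamma)/q(w)&\text{if } q(w)>0,\\
0&\text{otherwise.}
\end{cases}
\]
If the cell $u$ can occur, then $F(u)$ is the distribution of the next reward.
If it cannot, then $F(u)=0$.

\section{An Excursus on Weighted Automata}

A function $f$ on traces \emph{has dimension $K$} if
\[
f(\ell_1\gamma_1\cdots\ell_j\gamma_j)=\alpha\,W(\ell_1\gamma_1)\cdots W(\ell_j\gamma_j)\,\beta
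\]
for a row vector $\alpha$, a column vector $\beta$ and square matrices $W(\ell\gamma)$ of size at most $K$.
For example, $\PP_H$ has dimension $k$, and the indicator of attainability has dimension $d$.
Kronecker products show that dimensions multiply under pointwise products, so $q$ has dimension $kd$.

\begin{lemma}[\cite{Paz}]\label{lem:paz}
Two functions of dimension $K$ that agree on all traces of length at most $2K-1$ are equal.
\end{lemma}
\begin{proof}
Write their difference as $\alpha W(w)\beta$, with block-diagonal matrices of size at most $2K$.
We may assume $\alpha\ne0$.
The spaces $V_j=\operatorname{span}\{\alpha W(w):|w|\le j\}$ increase and satisfy $V_{j+1}=V_0+\sum_{\ell,\gamma}V_jW(\ell\gamma)$, so they are constant after the first repetition.
Since $\dim V_0=1$, the space $V_{2K-1}$ contains every $\alpha W(w)$.
By assumption, $\beta$ annihilates this space.
\end{proof}

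\section{Inferring Machines from Bounded Episodes}

We now describe the learner of~\cite{Dohmen}, marking our three amendments (A1)--(A3).

Every episode starts in $x_0$ and lasts $h\ge1$ steps.
The teacher acts $\epsilon$-greedily for a fixed $\epsilon>0$.
All we use about it is that, whatever the past, each action has probability at least some fixed $\eta>0$.
After $t$ episodes, let $T(u)(\gamma)$ count those that began with $u\gamma$, and let $N(u)=\sum_\gamma T(u)(\gamma)$.
A cell $u$ is \emph{visited} if $N(u)>0$, and in that case we put
\[
\hat F(u)=\frac{T(u)}{N(u)},\qquad
\theta(u)=\sqrt{\frac{\ln(2t^3)}{2N(u)}}.
\]
The radius $\theta$ corresponds to the confidence level $t^{-3}$ recommended in~\cite{Dohmen}.

\subsection{Observation Tables}

\begin{definition}[Difference]
Two visited cells $u,v$ \emph{differ} if $\|\hat F(u)-\hat F(v)\|_\infty>\theta(u)+\theta(v)$.\footnote{The printed definition joins ``both are visited'' and the inequality by ``or''. We read ``and'', since otherwise a visited cell would differ from itself.}
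\begin{itemize}
\item[(A1)] Two cells of length at most $h$ also differ if exactly one of them is visited.
\end{itemize}
\end{definition}

The learner keeps a prefix-closed set $S$ of traces, called \emph{rows}, and a set $E$ of cells, called \emph{experiments}.
We start from $S=\{\varepsilon\}$ and $E=\Sigma$.
Traces $w,w'$ are \emph{compatible}, written $w\sim w'$, if there is no $e\in E$ for which $we$ and $w'e$ differ.

In~\cite{Dohmen}, a row is represented by the compatible row $r$ of largest \emph{rank} $\sum_\ell N(r\ell)$.
We prefer short rows.
Order traces by length, breaking ties lexicographically.
\begin{itemize}
\item[(A2)] For $s\in S$, the \emph{representative} $\rep(s)$ is the first row compatible with $s$.
\end{itemize}
For $w\notin S$, let $\rep(w)$ be the first member of $\rep(S)$ compatible with $w$, if there is one.

\begin{definition}[Closedness and Consistency]
The table is \emph{closed} if $s\ell\gamma$ is compatible with a member of $\rep(S)$ whenever $s\in S$ and $T(s\ell)(\gamma)>0$.
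It is \emph{consistent} if $s\ell\gamma\sim s'\ell\gamma$ whenever $s\sim s'$ are rows and both $T(s\ell)(\gamma)$ and $T(s'\ell)(\gamma)$ are positive.
\end{definition}

\subsection{Hypotheses and Queries}

\begin{definition}[Table Hypothesis]
The hypothesis of a closed and consistent table has states $\rep(S)\cup\{\bot\}$ and starts in $\varepsilon$.
Fix a threshold $N_{\min}\ge1$.
If $N(r\ell)\ge N_{\min}$, then in state $r$ on label $\ell$ it pays $\gamma$ and moves to $\rep(r\ell\gamma)$ with probability $\hat F(r\ell)(\gamma)$.
Otherwise it moves to the sink $\bot$.
All transitions into $\bot$ pay $0$.
\end{definition}

Formally, each state also stores the last reward, so that $\varrho$ is single-valued.
This affects no trace probability, and we suppress it.
A trace \emph{leads to} $r\in\rep(S)$ if it labels a positive-probability path from $\varepsilon$ to $r$.

Round $n$ of the learner has two stages.
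\begin{enumerate}
\item While the table is inconsistent or not closed, add a witness: an experiment $\ell\gamma e$ such that $s\ell\gamma e$ and $s'\ell\gamma e$ differ, or the unmatched row $s\ell\gamma$.
\item Pass the hypothesis $H_n$ to an equivalence query.
The query runs a bounded, positive number of episodes.
It stops at the first counterexample, all of whose prefixes join $S$.
\end{enumerate}
Additions to the table also trigger membership queries, each of which runs finitely many episodes.
To give meaning to $n\to\infty$, rounds continue even when no counterexample is found.

In~\cite{Dohmen}, the teacher reports an episode that is impossible under $H_n$ or reaches $\bot$.
We add a statistical check of the kind made by the teacher of~\cite{Tappler}.
\begin{itemize}
\item[(A3)] An episode is a counterexample if some prefix $w$ of its trace does not lead to a representative compatible with $w$.
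\end{itemize}

Every witness in stage~1 is new: $\ell\gamma e\notin E$ because $s\sim s'$, and $s\ell\gamma\notin S$ because each row is compatible with its representative.
Moreover, only observed traces enter $S$, and only cells of length at most $h$ can differ.
Hence \emph{$S$ and $E$ grow inside fixed finite sets}.
In particular, every round ends, and $t\to\infty$.
This holds with or without the amendments.

\section{Sampling \& Convergence}

We use two standard facts.
By Hoeffding's inequality~\cite{Hoeffding}, the mean of $j$ independent, identically distributed indicators deviates from its expectation by more than $z$ with probability at most $2e^{-2jz^2}$.
By L\'evy's form of the Borel--Cantelli lemma~\cite[Section~12.15]{Williams}, if each event in an adapted sequence has conditional probability at least $\delta>0$ given the past, then almost surely the events occur with lower frequency at least $\delta$.

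\begin{lemma}\label{lem:sampling}
Almost surely, the following hold.
\begin{enumerate}
\item[(a)] Each observable trace of length at most $h$ begins the first episode of infinitely many equivalence queries.
\item[(b)] For each cell $u$ with $|u|\le h$ and $F(u)\ne0$, we have $\theta(u)\to0$, and eventually $\|\hat F(u)-F(u)\|_\infty\le\theta(u)$.
No other cell is ever visited.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be observable with $|w|\le h$, and fix a trajectory carrying its labels.
Whatever the past, an episode begins with $w$ with probability at least $\eta^{|w|}q(w)\prod_iP(x_{i-1},a_i,x_i)>0$.
L\'evy's lemma, applied to the first episodes of equivalence queries, gives (a).
Applied to all episodes, it gives $\liminf N(u)/t>0$ for $u$ as in (b), so $\theta(u)\to0$.

The successive rewards seen at $u$ are independent with law $F(u)$.
Among the first $j$, the frequency of $\gamma$ is off by more than $\sqrt{\ln(2j^3)/(2j)}$ with probability at most $j^{-3}$.
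By Borel--Cantelli, this happens only finitely often.
Now take $j=N(u)\le t$.
The remaining cells are either too long or cannot occur.
\end{proof}

The rest of the argument is deterministic.

\begin{theorem}\label{thm:table}
Let the reward of $M$ be encoded by a reward-deterministic PRM $H$ with $k$ states, and let $H_n$ be the $n$th hypothesis of the amended learner.
\begin{enumerate}
\item If every label sequence is attainable and $h\ge 2k-1$, in particular if $h\ge k^2+1$, then $H_n\to H$ almost surely.
\item In general, if $h\ge 2kd-1$, then $M\times H_n\to M\times H$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 is a special case of part~2, with $d=1$.
Fix a run satisfying Lemma~\ref{lem:sampling}.

\emph{The table freezes.}
The sets $S$ and $E$ are eventually constant.
By Lemma~\ref{lem:sampling}(b) and (A1), cells $u,v$ of length at most $h$ eventually differ exactly when $F(u)\ne F(v)$.
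Indeed, equal distributions pass the test by the triangle inequality, and unequal ones fail it because the radii vanish.
From some time on, therefore, $\sim$ and $\rep$ are constant, and
\[
w\sim w'\iff F(we)=F(w'e)\ \text{ for all }e\in E\text{ with }|we|,|w'e|\le h.
\]
Waiting longer, we also have $T(u)(\gamma)\ge N_{\min}$ whenever $|u|\le h$ and $F(u)(\gamma)>0$.
Consider only rounds after this time.
An experiment that fits after a trace also fits after any shorter one, so
\begin{equation}\label{eq:trans}
w\sim w'\sim w''\ \text{ and }\ |w'|\le|w''|\quad\Longrightarrow\quad w\sim w''.
\end{equation}

\emph{There are at most $kd$ representatives.}
If a row $s$ is compatible with $r=\rep(s')$, then $s\sim s'$ by~\eqref{eq:trans}, so $s$ cannot precede $r$.
That is,
\begin{equation}\label{eq:first}
\text{a representative is the first row compatible with it.}
\end{equation}
Hence distinct representatives are incompatible.
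Also, none has length $h$, since such a row is compatible with $\varepsilon$.
By reward-determinism, an observable trace $w$ determines a state of $H$ and a state of $D$, and this pair determines $F(we)$ for every $e$.
Distinct representatives thus have distinct pairs, and $|\rep(S)|\le kd$.

\emph{Every observable $w$ with $|w|\le h$ leads to a representative compatible with $w$.}
For $w\in S$ we use induction, starting from $\rep(\varepsilon)=\varepsilon$.
Let $s\ell\gamma\in S$, and let $s$ lead to $r\sim s$.
By~\eqref{eq:first}, $|r|\le|s|<h$.
Since $\ell\in E$, we get $F(r\ell)(\gamma)=F(s\ell)(\gamma)>0$, so $s\ell\gamma$ leads to $\rep(r\ell\gamma)$.
Closedness and consistency give
\[
\rep(r\ell\gamma)\sim r\ell\gamma\sim s\ell\gamma,
\]
and~\eqref{eq:trans} completes the induction.
If some $w\notin S$ violated the claim, then Lemma~\ref{lem:sampling}(a) and (A3) would put $w$ into $S$, which no longer grows.

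\emph{The limit is correct.}
Let $g_n(w)$ be the probability that $H_n$ produces $w$ without entering $\bot$.
The transition graph is fixed and $\hat F(r\ell)\to F(r\ell)$ on its edges, so $g_n$ converges pointwise to a function $g$ of dimension $kd$.
If $w$ is observable and $|w|<h$, then $w$ leads to some $r\sim w$ with $|r|<h$, and hence
\[
g(w\ell\gamma)=g(w)\,F(r\ell)(\gamma)=g(w)\,F(w\ell)(\gamma).
\]
The function $q$ obeys the same recursion.
Both functions equal $1$ at $\varepsilon$, and each vanishes on all extensions of a trace on which it vanishes.
By induction, $g=q$ up to length $h$, and so $g=q$ everywhere by Lemma~\ref{lem:paz}.

On an attainable label sequence, $q$ sums to $1$ over the reward sequences, so the probability that $H_n$ enters $\bot$ tends to $0$.
Thus $\PP_{H_n}(w)\to q(w)=\PP_H(w)$ for every attainable $w$.
\end{proof}

The proof also shows that the transition graph of $H_n$ is eventually constant and that its transition probabilities converge.

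Table hypotheses cannot converge to an arbitrary PRM (Example~\ref{ex:hidden}).
The same two lemmas handle arbitrary targets once the hypothesis may be an arbitrary PRM.

\begin{definition}[Smallest Fit]
A PRM $G$ \emph{fits} the counts if, for every visited cell $w\ell$ and every $\gamma\in\Gamma$,
\begin{equation}\label{eq:fit}
\bigl|\PP_G(w\ell\gamma)-\PP_G(w)\,\hat F(w\ell)(\gamma)\bigr|\le\theta(w\ell).
\end{equation}
A \emph{smallest fit} is such a PRM with the fewest states.
\end{definition}

A smallest fit exists, because the tree of observed traces, with empirical probabilities and a sink for unvisited cells, fits exactly.
Finding one means solving polynomial inequalities in the transition probabilities.
This requires no knowledge of $k$, but we do not claim that it is efficient.

\begin{theorem}\label{thm:fit}
Let the reward of $M$ be encoded by any PRM $H$ with $k$ states.
Run the learner without (A1)--(A3), but pass a smallest fit $H_n$ to the $n$th equivalence query.
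\begin{enumerate}
\item If every label sequence is attainable and $h\ge 2k-1$, in particular if $h\ge k^2+1$, then $H_n\to H$ almost surely.
\item In general, if $h\ge 2k\min(d,m)-1$, then $M\times H_n\to M\times H$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Again it suffices to prove part~2.
Lemma~\ref{lem:sampling} does not depend on the hypotheses or the amendments.
By its part~(b), $H$ eventually fits, so $H_n$ eventually has at most $k$ states.
After renaming states, every subsequence therefore has a further subsequence along which the states, the initial state and $\varrho$ are constant and $\tau$ converges.
It suffices to show that each such limit $G$ agrees with $H$ on attainable traces.

Passing to the limit in~\eqref{eq:fit} gives $\PP_G(w\ell\gamma)=\PP_G(w)F(w\ell)(\gamma)$ whenever $|w|<h$ and $F(w\ell)\ne0$.
By induction, $\PP_G=\PP_H$ on attainable traces of length at most $h$.
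(If $w\ell\gamma$ is attainable and $F(w\ell)=0$, then $\PP_G(w)=\PP_H(w)=0$, so both vanish on $w\ell\gamma$.)

Let $\nu$ be the indicator of attainability if $d\le m$.
Otherwise let $\nu(w)$ count the trajectories of $M$ carrying the labels of $w$.
Either way, $\nu$ has dimension $\min(d,m)$ and is nonzero exactly on attainable traces.
The functions $\nu\PP_G$ and $\nu\PP_H$ agree up to length $h$, and hence everywhere by Lemma~\ref{lem:paz}.
\end{proof}

\section{Counterexamples to the Original Statement}
\label{sec:examples}

The following examples explain our departures from~\cite{Dohmen}.
They are not used in the proofs above.
Throughout, $\Sigma=\{a,b\}$ and $\Gamma=\{0,1\}$.

\begin{example}[Part~(1) fails for representatives of largest rank]
Let $H$ pay $0$ up to and including the first $b$, and $1$ afterwards.
Then $k=2$, and we take $h=k^2+1=5$.
Let $M$ have one action and emit independent labels, with $b$ having probability $0.9$ at step four and $0.1$ at every other step.
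Every label sequence is attainable.
An episode begins with $s=a0\,a0\,a0\,b0$ with probability $0.9^4>1/2$.
The first episode is always a counterexample, because $H_1$ has no data.
So $s$ enters $S$ with probability greater than $1/2$.
Suppose it does.

Eventually both $b0$ and $s$ are compatible with $s$ and incompatible with $(a0)^i$ for $0\le i\le4$.
Every other row of positive rank occurs only in episodes that avoid $s$, and so eventually has smaller rank than $s$.
The rank rule thus gives $\rep(b0)=\rep(s)=s$.
The trace $s\,a1$ has length $h$, so it is compatible with every row and is represented by the row of largest rank, $\varepsilon$.
Consequently, all late hypotheses pay $0,1,0$ on the labels $baa$, whereas $H$ pays $0,1,1$.
This happens with or without (A1) and (A3).
\end{example}

\begin{example}[Part~(2) fails for every learner]
Let $M$ be a cycle of $m$ states with one action, repeating the labels $a^{m-1}b$.
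Let $H$ count occurrences of $b$ modulo $k$, paying $1$ at every $k$th one and $0$ otherwise.
Let $H'$ have the same transitions and always pay $0$.
The two targets produce identical data when $h<km$, yet their products with $M$ pay different rewards at step $km$.
No learner converges to both.
For $m\ge k+2$, this rules out $h=k^2+1$.
Since $d=m$ here, it also shows that the bounds in part~2 of both theorems are tight up to a factor of two.
\end{example}

\begin{example}[Table hypotheses require reward-determinism]\label{ex:hidden}
Let $H$ have an initial state $y$ and a sink that always pays $0$.
On $a$, the state $y$ pays $0$ and moves to the sink with probability $1/2$, staying put otherwise.
On $b$, it pays $1$ and moves to the sink.
Only the reward at the first $b$ is random, so rewards are independent given the labels, and $H$ encodes a reward function.
We have $\PP_H((a0)^j)=1$ and $\PP_H((a0)^j\,b1)=2^{-j}$.

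For any fixed $h$, table hypotheses are reward-deterministic and have boundedly many states, with or without the amendments.
If they converged to $H$, a subsequence would converge to a reward-deterministic $G$ with $\PP_G=\PP_H$.
But then $\PP_G((a0)^j\,b1)$ would depend only on the single state that $G$ reaches on $(a0)^j$, and would take finitely many values.
\end{example}

\section{Conclusion}

With bounded episodes, the observation table freezes.
Its shortest representatives then form a small machine that is correct on short traces, and linear algebra extends correctness to all traces.
This proves a corrected form of the convergence theorem of Dohmen et al., and smallest fits extend it to all PRMs.
Both results are asymptotic.
We leave open whether a table-based learner can achieve part~(2) with episodes of length polynomial in $k$ and $m$, as smallest fits do.

\end{document}
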